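# Wavelet Monte Carlo: output error bounds and a dimension threshold for exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wavelet Monte Carlo moves a particle from an initial density to a target density by random jumps along the wavelet expansion of their difference. Its existing theory assumes a Besov condition and bounds the error of the truncated expansion. We study the law of the particle itself, taking normalising constants and wavelet coefficients as known. With isotropic wavelets, which give the original algorithm in one dimension, we prove that the output converges in $L_1$ for every pair of densities on $\mathbb R^d$ as the range of scales grows. For univariate tails of order $|x|^{-s}$, the coarse-scale exponent rises from $1-1/s$ to $\min(s-1,1)$, up to a logarithmic factor at $s=2$. A bounded number of extra moves raises it to $s-1$, which is sharp for the modified sampler. We then determine, under weak moment and smoothness conditions, when the tensor-product algorithm proposed for several dimensions is valid. If $k$ is the smallest dimension of a coordinate marginal in which the densities differ, the untruncated algorithm terminates almost surely with the target law if and only if $d-k\le2$. It is therefore exact up to dimension three, even when the Besov condition fails, and can explode from dimension four onwards.

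**Keywords** Monte-Carlo integration · Wavelet decomposition · Jump process · Explosion · Recurrence

## 1 Introduction

A Monte-Carlo estimate is only as reliable as the samples behind it. When a sampler is built from an infinite series, two questions must be answered. Does the ideal algorithm stop and return a draw from the target? And how far from the target is the output once the series is truncated?

*Wavelet Monte Carlo* (WMC), due to Cironis (2019) and Gilks, Cironis and Barber (2023), is such a sampler. We refer to the latter paper as GCB. Its final form, *survival* WMC (sWMC), draws a particle from an initial density $g_0$ and lets it jump during a unit of artificial time. Each jump is carried by one term of the wavelet expansion of $h=g_1-g_0$, where $g_1$ is the target.

GCB give two guarantees in one dimension. First, they obtain exactness, by a limit of discrete-time algorithms, when $h$ satisfies decay conditions and lies in the Besov space $\dot B^0_{1,1}$. Second, their Corollary 5 bounds the $L_1$ error of the expansion $\hat h$ truncated to scales $j_0\le j\le j_1$. For wavelets with $r$ vanishing moments and tails of order $|x|^{-s}$, the bound has order

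$$2^{-rj_1}+2^{j_0(1-1/s)}.$$

This concerns $g_0+\hat h$, which can be negative and so is not in general the output density. For several dimensions GCB propose tensor products of mother wavelets. Neither guarantee carries over to that algorithm unless all proper marginals of $g_0$ and $g_1$ agree, because every such product integrates to zero in each coordinate.

Here we answer both questions for the particle itself. Theorem 1 treats isotropic wavelets on $\mathbb R^d$, including the univariate algorithm of GCB. It gives convergence of the output for arbitrary densities, improves the coarse-scale exponent for every $s>1$, and replaces the Besov condition by a local one. It also gives the exact worst-case rate for a slightly enlarged sampler, for sufficiently smooth wavelets.

Theorem 2, our principal result, treats the tensor-product algorithm as GCB define it. It assumes a finite moment and $L_1$-Hölder continuity, each of some positive order. Let $k$ be the smallest dimension of a coordinate marginal in which the densities differ. Then the untruncated algorithm is exact if and only if $d-k\le2$. When $d-k$ is 1 or 2, the truncated sampler converges to the target although its wavelet approximation does not converge in $L_1$. The reason is that the scales visited by the particle behave like a random walk in $d-k$ dimensions, so that the threshold is the recurrence threshold of Pólya (1921).

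Jump rates formed by dividing a flux by a prescribed density also occur in Bell (1986) and in generative modelling (Holderrieth et al. 2024). Georgii and Tumulka (2005) prove non-explosion of Bell's process when the total flux is finite, and our Lemma 1 adapts their argument. The link between WMC and Besov norms is due to Cironis (2019). For time-homogeneous chains on countable sets, Mathieu (2006) and Gaudillière and Landim (2014) compare a non-reversible chain with its symmetrisation. Our energy estimates are in that spirit, but must handle a time-dependent process on $\mathbb R^d$ with infinite total flux. We know of no earlier improvement of the two guarantees of GCB.

Section 2 reviews the wavelet theory we need. Section 3 states the algorithm and proves estimates valid for any family of moves. Section 4 deals with the range of scales and Sect. 5 with the tensor-product algorithm. Section 6 gives examples, Sect. 7 concludes, and the Appendix proves three lemmas used in Sect. 5.

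Our aim is to establish validity and accuracy. As in the theory of GCB, we assume equal normalising constants and exact wavelet coefficients, and we do not address the cost of computing them.

## 2 Wavelet theory

We assume the following throughout.

- (i) $\phi$ and $\psi$ are the father and mother wavelets of an orthonormal multiresolution analysis. They are real, compactly supported and continuously differentiable, and $\int\phi=1$.
- (ii) $\psi$ has at least $r\ge1$ vanishing moments.

Daubechies wavelets with three or more vanishing moments qualify, including those in the examples of GCB.

Put $\Phi(x)=\prod_{l=1}^d\phi(x_l)$, so that $\sum_{i\in\mathbb Z^d}\Phi(x-i)=1$, and

$$P_jh(x)=2^{jd}\sum_{i\in\mathbb Z^d}\Phi(2^jx-i)\int h(y)\Phi(2^jy-i)\,dy .$$

We write $\Pi_j$ for $P_j$ when $d=1$. We use two standard facts; see Daubechies (1992) and Cohen (2003, Chap. 3). First, the $P_j$ are uniformly bounded on $L_1$, and

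$$\|h-P_jh\|_1\le C\,\omega_r(h,2^{-j}),\qquad \omega_r(h,\delta):=\sup_{|y|\le\delta}\|\Delta_y^rh\|_1, \tag{1}$$

where $\Delta_yh=h(\cdot+y)-h$. The modulus $\omega_r(h,\delta)$ tends to zero with $\delta$ for every $h\in L_1$. Second, for continuous compactly supported $u$ on $\mathbb R$,

$$(\Pi_{j_1+1}-\Pi_{j_0})u\to u\quad\text{uniformly as } j_0\to-\infty,\ j_1\to\infty. \tag{2}$$

We consider two systems of wavelets $\theta_v$, which coincide when $d=1$.

- The *isotropic* system consists of the functions $\Psi(2^jx-i)$ with $j\in\mathbb Z$ and $i\in\mathbb Z^d$. Here $\Psi$ is any of the $2^d-1$ coordinatewise products of $\phi$ and $\psi$ other than $\Phi$.
- The *tensor-product* system of GCB consists of the functions $\prod_l\psi(2^{j_l}x_l-i_l)$ with $j,i\in\mathbb Z^d$.

Let $g_0,g_1$ be probability densities on $\mathbb R^d$, and set $h=g_1-g_0$ and $g_t=g_0+th$. The terms of the wavelet expansion of $h$, and their *weights*, are

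$$f_v=\frac{c_v\theta_v}{\|\theta_v\|_2^2},\qquad c_v=\int h\theta_v,\qquad w_v=\tfrac12\|f_v\|_1\asymp|c_v|. \tag{3}$$

We discard terms with $c_v=0$ and, following GCB, call the others *vehicles*. The vehicles with all scales in $[j_0,j_1]$ sum to $(P_{j_1+1}-P_{j_0})h$ in the isotropic system, and to $(\Pi_{j_1+1}-\Pi_{j_0})^{\otimes d}h$ in the tensor-product system.

Let $W_j$ be the total weight at scale $j$. Wavelets of one scale have bounded overlap, so $W_j\le C$. The Besov condition of GCB is $\sum_jW_j<\infty$.

Positive constants $c,C$ may change from line to line. In Sect. 4 they depend only on the wavelets and on $d,r,s$. In Sect. 5 and the Appendix they may also depend on the densities and on the exponent $\alpha$ introduced there.

## 3 Wavelet Monte Carlo: preliminaries

In this section $(f_v)_{v\in\Lambda}$ is any countable family of non-zero integrable functions with $\int f_v=0$ and $\sum_v|f_v|<\infty$ almost everywhere. Write $f^\pm=\max(\pm f,0)$ and $w_v=\int f_v^\pm$. Let $\nu_v^\pm$ be the probability measure with density $f_v^\pm/w_v$, and put

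$$\hat h=\sum_{v\in\Lambda}f_v,\qquad H=\sum_{v\in\Lambda}f_v^-.$$

### 3.1 The sWMC algorithm

For use in proofs we include a measurable *killing density* $\kappa\ge0$, finite almost everywhere. The case $\kappa=0$ is sWMC. Let $\bar H=H+\kappa$.

**Step s0:** Draw $x$ from $g_0$ and set $t\leftarrow0$.

**Step s1:** If $\bar H(x)=0$, return $x$. Otherwise, if $g_0(x)=g_1(x)=0$, go to Step s2 at once. In all other cases let $t$ increase until an event with hazard $\bar H(x)/g_t(x)$ occurs. If there is none before time 1, return $x$.

**Step s2:** Kill the particle with probability $\kappa(x)/\bar H(x)$, or select vehicle $v$ with probability $f_v^-(x)/\bar H(x)$.

**Step s3:** Draw a new $x$ from $\nu_v^+$ and go to Step s1.

A run may be killed or may jump for ever. The returned value therefore has a sub-probability density $p$, and we call $\varepsilon=1-\int p$ the *loss*. Any bound on $\|p-g_1\|_1$ also bounds the loss. We call $\kappa$ *admissible* if

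$$\iota:=\kappa+h-\hat h\ge0\quad\text{almost everywhere}. \tag{4}$$

### 3.2 Proof of principle

**Lemma 1** *Let $\kappa$ be admissible. Then $p\le g_1$, and jumps by vehicle $v$ occur at a mean rate $w_va_v(t)$ with $0\le a_v\le1$. If $\sum_vw_v<\infty$, the number of jumps has finite mean and $\varepsilon\le\int\kappa$.*

*Proof* Put $\bar G=\iota+\sum_vf_v^+$, so that $\bar G-\bar H=h$. Fix $x$. Let $T_x$ be the Markov kernel taking the time at which Step s1 begins to the time at which it ends, counted as 1 if $x$ is returned. Define measures on $[0,1]$ by

$$A_x=g_0(x)\delta_0+\bar G(x)\,dt,\qquad B_x=\bar H(x)\,dt+g_1(x)\delta_1 .$$

We claim that $A_xT_x=B_x$. If $g_0(x)=g_1(x)=0$, then $\bar G(x)=\bar H(x)$, and either both measures vanish or departure is immediate. Otherwise $g_t(x)>0$ for $0<t<1$. The survival function $e_x(\tau,t)=\exp(-\int_\tau^t\bar H/g_u\,du)$ then satisfies $\partial_\tau\{g_\tau e_x(\tau,t)\}=\bar Ge_x(\tau,t)$, whence

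$$g_t=g_0\,e_x(0,t)+\bar G\int_0^te_x(\tau,t)\,d\tau,\qquad0<t<1.$$

The right side is the mass waiting at time $t$ when arrivals follow $A_x$. This mass leaves at rate $(\bar H/g_t)g_t=\bar H$, and $g_1$ remains as $t\uparrow1$. The claim follows.

Let $A_x'(dt)\,dx$ and $B_x'(dt)\,dx$ be the expected numbers of times that Step s1 begins and ends in $dt\,dx$. Thus $B_x'=A_x'T_x$. The beginning of the first visit is dominated by $A_x$. If the beginnings of the first $N$ visits together are dominated by $A_x$, their endings are dominated by $B_x$. The ensuing jumps by $v$ then have rate at most $\int f_v^-=w_v$. So the first $N+1$ beginnings are dominated by $g_0\delta_0+\sum_vf_v^+dt\le A_x$.

By induction $A_x'\le A_x$. Hence $B_x'=q(\cdot,x)B_x$ for some $0\le q\le1$, and

$$p=q(1,\cdot)g_1,\qquad a_v(t)=\nu_v^-(q(t,\cdot)),\qquad A_x'=g_0(x)\delta_0+\sum_va_v(t)f_v^+(x)\,dt. \tag{5}$$

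If $\sum_vw_v<\infty$, the mean number of jumps is finite. The loss is then the probability of killing, which is $\iint\kappa q\,dt\,dx\le\int\kappa$. $\square$

The next lemma shows that a small loss forces $q$ and the $a_v$ to vary little. Put $\bar a(t,x)=\sum_va_v(t)f_v^+(x)/\bar G(x)$, with $0/0=0$, and

$$U=\sum_vw_v\int_0^1\operatorname{Var}_{\nu_v^-}(q(t,\cdot))\,dt,\qquad V=\int_0^1\!\!\int\Big\{\sum_vf_v^+(a_v-\bar a)^2+\iota\,\bar a^2\Big\}dx\,dt .$$

**Lemma 2** *If $\kappa$ is admissible and $\sum_vw_v<\infty$, then $U+V\le2\varepsilon$.*

*Proof* The measure $A_x(d\tau)T_x(\tau,dt)$ has marginals $A_x$ and $B_x$. Under it, $q(t,x)$ is the conditional mean of $dA_x'/dA_x$ given $t$. Jensen's inequality yields

$$H\int_0^1q^2dt+g_1q(1,\cdot)^2\le g_0+\bar G\int_0^1\bar a^2dt .$$

Also $\bar G\bar a^2=\sum_vf_v^+a_v^2-\sum_vf_v^+(a_v-\bar a)^2-\iota\bar a^2$. Integrate over $x$ and subtract the finite quantity $\sum_vw_v\int a_v^2\,dt$. By (5),

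$$U+V\le1-\int g_1q(1,\cdot)^2\le1-(1-\varepsilon)^2\le2\varepsilon .\qquad\square$$

For measurable $\eta:\mathbb R^d\to[0,1]$, define

$$\mathcal E_v(\eta)=\operatorname{Var}_{\nu_v^-}(\eta)+|\nu_v^+(\eta)-\nu_v^-(\eta)| .$$

**Lemma 3** *Under the conditions of Lemma 2, every such $\eta$ satisfies*

$$\varepsilon\le2\Big\{\int(1-\eta)g_0+\int\eta\kappa+\sum_vw_v\mathcal E_v(\eta)\Big\}. \tag{6}$$

*Proof* The measures $A_x'$ and $B_x'$ have equal mass, so

$$p=g_0+\int_0^1\Big\{\sum_v(a_vf_v^+-qf_v^-)-q\kappa\Big\}dt .$$

Multiply by $\eta$ and integrate over $x$. At time $t$, vehicle $v$ contributes

$$w_v\big[a_v\{\nu_v^+(\eta)-\nu_v^-(\eta)\}-\operatorname{Cov}_{\nu_v^-}(q,\eta)\big].$$

Put $M=\sum_vw_v\operatorname{Var}_{\nu_v^-}(\eta)$. By the Cauchy–Schwarz inequality and Lemma 2, the covariance terms total at most $\sqrt{2\varepsilon M}\le\varepsilon/2+M$ in absolute value. Hence

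$$1-\varepsilon\ge\int\eta p\ge\int\eta g_0-\sum_vw_v|\nu_v^+(\eta)-\nu_v^-(\eta)|-\frac\varepsilon2-M-\int\eta\kappa ,$$

which rearranges to (6). $\square$

For a truncated expansion, $\kappa=0$ is usually not admissible. The following comparison covers that case.

**Lemma 4** *Suppose $\sum_vw_v<\infty$. Let $p$ be the output density for $\kappa=0$, and let $\varepsilon^*$ be the loss for the admissible choice $\kappa=(h-\hat h)^-$. Then*

$$\|p-g_1\|_1\le2\varepsilon^*\le\|h-\hat h\|_1 .$$

*Proof* Let $p^*$ be the output density with killing. Killing lowers the survival function and leaves each vehicle's hazard $f_v^-/g_t$ unchanged. Where departure is immediate, it lowers the probability of each outcome other than being killed. Every path that returns a value thus has no greater likelihood with killing than without, so $p^*\le p$.

Lemma 1 gives $p^*\le g_1$. Therefore $\|p-g_1\|_1\le\int(p-p^*)+\int(g_1-p^*)\le2\varepsilon^*$. Finally $\int(h-\hat h)=0$, so Lemma 1 gives $\varepsilon^*\le\frac12\|h-\hat h\|_1$. $\square$

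### 3.3 Remarks on stopping

Suppose that a full system of vehicles sums absolutely to $h$ almost everywhere. By Lemma 1, untruncated sWMC is then exact if and only if it terminates almost surely. For a subfamily $\Lambda$, the choice

$$\kappa=\sum_{v\notin\Lambda}f_v^-,\qquad\iota=\sum_{v\notin\Lambda}f_v^+ \tag{7}$$

is admissible. It describes the untruncated run, stopped when it first selects a vehicle outside $\Lambda$. This lets us apply Lemmas 2 and 3 to systems of infinite total weight.

## 4 Range of scales

This section uses the isotropic system. Besides sWMC with scales in $[j_0,j_1]$, we consider a version with a few more vehicles. Put

$$\Phi_i(x)=2^{j_0d}\Phi(2^{j_0}x-i),\qquad b_i=\int h(x)\Phi(2^{j_0}x-i)\,dx .$$

Let $I$ be the set of $i$ for which the support of $\Phi_i$ meets the ball $\{|x|\le2^{-j_0}\}$. This finite set does not depend on $j_0$. *Anchored* sWMC uses the non-zero functions $b_i(\Phi_i-\Phi_0)$, $i\in I$, as additional vehicles.

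**Theorem 1** *Assume (i)–(ii), and let $g_0,g_1$ be any probability densities on $\mathbb R^d$. Let $p$ and $p^\circ$ be the output densities of sWMC and anchored sWMC with isotropic scales in $[j_0,j_1]$.*

*(a) Both converge to $g_1$ in $L_1$ as $j_0\to-\infty$ and $j_1\to\infty$. More precisely,*

$$\|p-g_1\|_1\le C\omega_r(h,2^{-j_1})+C\int|h(x)|\min(1,2^{j_0}|x|)\,dx, \tag{8}$$

$$\|p^\circ-g_1\|_1\le C\omega_r(h,2^{-j_1})+C\int_{|x|>2^{-j_0}}|h(x)|\,dx. \tag{9}$$

*(b) Let $s>d$ and $j_0\le0\le j_1$. Consider the pairs of densities for which $h\in C^r$ and all derivatives of $h$ of orders $0,\dots,r$ are bounded in absolute value by $(1+|x|)^{-s}$. On this class,*

$$\|p-g_1\|_1\le C\big(2^{-rj_1}+2^{j_0\min(s-d,1)}\big),\qquad\|p^\circ-g_1\|_1\le C\big(2^{-rj_1}+2^{j_0(s-d)}\big),$$

*except that the coarse-scale term for $p$ gains a factor $1+|j_0|$ when $s=d+1$. If $\psi\in C^r$, the supremum of either error over the class is at least $c(2^{-rj_1}+2^{j_0(s-d)})$.*

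*(c) If $\sum_v|f_v|$, summed over all scales, is locally integrable, then untruncated sWMC terminates almost surely and has output density $g_1$. This holds in particular if $\sum_{j\ge0}W_j<\infty$.*

*Proof* (a) Let $\Theta$ be $\Phi$ or one of the $\Psi$. Since $\int h=0$, and $\Theta$ is Lipschitz with compact support,

$$\sum_i\Big|\int h(x)\Theta(2^jx-i)dx\Big|=\sum_i\Big|\int h(x)\{\Theta(2^jx-i)-\Theta(-i)\}dx\Big|\le C\int|h(x)|\min(1,2^j|x|)\,dx. \tag{10}$$

For sWMC, $h-\hat h=(h-P_{j_1+1}h)+P_{j_0}h$. Thus (8) follows from Lemma 4, (1) and (10).

Since $\sum_ib_i=\int h=0$, we have $P_{j_0}h=\sum_ib_i(\Phi_i-\Phi_0)$. For anchored sWMC, therefore,

$$h-\hat h=(h-P_{j_1+1}h)+\sum_{i\notin I}b_i(\Phi_i-\Phi_0).$$

The definition of $I$ gives $\sum_{i\notin I}|b_i|\le C\int_{|x|>2^{-j_0}}|h|$, and (9) follows. The integrals in (8) and (9) tend to zero by dominated convergence.

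(b) On the stated class $\omega_r(h,\delta)\le C\delta^r$. The upper bounds follow on evaluating the integrals in (8) and (9).

For the lower bound take $\Psi(x)=\prod_l\psi(x_l)$ and consider

$$h_1(x)=c\,2^{-rj}\sum_{i\in\{0,\dots,2^j-1\}^d}\Psi(2^jx-i)\quad(j=j_1+1),$$

$$h_0(x)=c\,2^{js}\,\Psi(2^jx-i_*)\quad(j=j_0-1).$$

Here $i_*$ is a fixed index, large enough that the support of $h_0$ misses that of every $\Phi_i$ with $i\in I$. For small $c$, both functions satisfy the derivative bounds and have $L_1$ norm at most 2. Each is therefore a difference of densities: add the same non-negative function to its positive and negative parts.

In both cases every coefficient used by either sampler is zero. The particle never moves, so the error is $\|h\|_1$. Finally, $\|h_0\|_1\ge c2^{j_0(s-d)}$ and $\|h_1\|_1\ge\|h_1\|_2^2/\|h_1\|_\infty\ge c2^{-rj_1}$.

(c) By (1) and (10), $\sum_vf_v=h$ almost everywhere and $W_j\to0$ as $j\to-\infty$. Let $\eta(x)=\min\{1,(2-2^{-n}|x|)^+\}$. On a vehicle of scale $j\ge-n$, the oscillation of $\eta$ is at most $C2^{-j-n}$. For $j<-n$ we have $\nu_v^\pm(\eta)\le C2^{(j+n)d}$. In both cases $\mathcal E_v(\eta)\le C2^{-|j+n|}$.

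Apply Lemma 3 with (7), letting finite families $\Lambda$ increase to the full system. Local integrability gives $\int\eta\kappa\to0$. The probability of non-termination is therefore at most

$$2\int_{|x|>2^n}g_0+C\sum_jW_j2^{-|j+n|},$$

which tends to zero as $n\to\infty$. Lemma 1 now gives exactness. For the last assertion, the negative scales contribute at most $C\sum_{j<0}2^{jd}$ to $\sum_v|f_v(x)|$. $\square$

The exponent 1 is a real barrier for the unanchored approximation. Suppose $r\ge2$ and $h$ has compact support and a non-zero first moment. For $j_0\le 0$, the function $P_{j_0}h$ has the same first moment and is supported in a ball of radius $C2^{-j_0}$. Hence $\|P_{j_0}h\|_1$ is at least a constant multiple of $2^{j_0}$. The anchors remove this term.

The fine-scale exponent $r$ also needs the smoothness assumed in (b). The decay condition in Sect. 2 of GCB lists only one derivative of $h$, and our lower bound with $r=1$ shows that this allows only the uniform rate $2^{-j_1}$.

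## 5 Multiple dimensions

We now use the tensor-product system, as in Sect. 6 of GCB. We add one condition, which allows discontinuous and heavy-tailed densities.

- (iii) $\|h\|_1>0$ and, for some $\alpha\in(0,1]$, we have $\int|x|^\alpha(g_0+g_1)\,dx<\infty$ and $\|\Delta_yh\|_1\le C|y|^\alpha$ for all $y$.

For $S\subseteq\{1,\dots,d\}$, let $m_S$ be the marginal of $h$ on the coordinates in $S$. Define

$$k=\min\{|S|:\|m_S\|_1>0\},\qquad D=d-k .$$

Since $m_\emptyset=\int h=0$, we have $0\le D\le d-1$. For $n\ge2$ put

$$\gamma_0(n)=2^{-\alpha n/2},\qquad\gamma_1(n)=\frac1n,\qquad\gamma_2(n)=\frac1{\log n},\qquad\gamma_D(n)=1\quad(D\ge3).$$

The *depth* of a vehicle is $\delta(v)=\max(0,-j_1,\dots,-j_d)$, where $(j_1,\dots,j_d)$ is its scale vector. Let $\Lambda_n$ be the set of vehicles of depth at most $n$. Everywhere else, $j_0$ and $j_1$ continue to denote the ends of the range of scales.

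**Theorem 2** *Assume (i)–(iii). The tensor-product expansion converges absolutely to $h$ almost everywhere, and the following hold.*

*(a) If $D\le2$, untruncated sWMC terminates almost surely and has output density $g_1$. If $D\ge3$, it makes infinitely many jumps with positive probability. The mean number of jumps is finite if and only if $D=0$.*

*(b) Let $\varepsilon_n$ be the probability that untruncated sWMC ever uses a vehicle of depth greater than $n$, where $n\ge2$. Then $\varepsilon_n\le C\gamma_D(n)$. If $D\ge1$, then also $\varepsilon_n\ge c\gamma_D(n)$.*

*(c) Restrict the scale in each coordinate to $[j_0,j_1]$, where $j_0\le-2$ and $j_1\ge0$. If $D\le2$, the output density satisfies*

$$\|p-g_1\|_1\le C\{2^{-\alpha j_1}+\gamma_D(|j_0|)\}.$$

*In contrast, if $D\ge1$ then $\|h-\hat h\|_1\ge c$ for every finite range of scales.*

### 5.1 Three lemmas

The following are proved in the Appendix. The first shows that the weights grow at most like the volume of a $D$-dimensional box.

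**Lemma 5** *We have $\sum_{v\in\Lambda_n}w_v\le C(n+1)^D$. If $D=0$, then $\sum_{v\notin\Lambda_n}w_v\le C\gamma_0(n)$. The sum $\sum_v|f_v|$ is locally integrable, and $\sum_vf_v=h$ almost everywhere. If $\Lambda$ consists of the vehicles with all scales in $[-n,j_1]$, where $j_1\ge0$, then*

$$\Big\|\sum_{v\in\Lambda_n\setminus\Lambda}f_v\Big\|_1\le C2^{-\alpha j_1}. \tag{11}$$

The second supplies a cutoff function for Lemma 3.

**Lemma 6** *If $D\in\{1,2\}$, then for all large $n$ there is a function $\eta:\mathbb R^d\to[0,1]$ with*

$$\int(1-\eta)g_0+\sum_{v\notin\Lambda_n}\int\eta|f_v|+\sum_vw_v\mathcal E_v(\eta)\le C\gamma_D(n).$$

The third finds a $D$-dimensional lattice among the vehicles. Here $\mathbb N$ includes zero, and $z\sim z'$ denotes nearest neighbours.

**Lemma 7** *Let $D\ge1$. There are distinct vehicles $v(z)$, $z\in\mathbb N^D$, with $\delta(v(z))\ge\max_lz_l$ and*

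$$\int\min\big(f_{v(z)}^+,f_{v(z')}^+\big)\ge c\qquad\text{whenever }z\sim z'. \tag{12}$$

*Moreover, if $n\ge2$ and $u:\mathbb N^D\to\mathbb R$ vanishes when $\max_lz_l>n$, then*

$$\gamma_D(n)\,u(0)^2\le C\sum_{z\sim z'}\{u(z)-u(z')\}^2. \tag{13}$$

### 5.2 Proof of Theorem 2

Absolute convergence is part of Lemma 5. By Lemmas 1 and 5, the untruncated run almost surely makes finitely many jumps with vehicles in each $\Lambda_n$. Thus $\varepsilon_n$ is the loss of the stopped run (7) with $\Lambda=\Lambda_n$. Also $\varepsilon_n$ decreases to the probability $\varepsilon_\infty$ of non-termination. It suffices to prove all the estimates for large $n$.

*Upper bounds.* If $D=0$, Lemmas 1 and 5 give $\varepsilon_n\le C\gamma_0(n)$ and a finite mean number of jumps. If $D\in\{1,2\}$, Lemmas 3 and 6 give $\varepsilon_n\le C\gamma_D(n)$. For $D\ge3$ the upper bound is trivial. Hence $\varepsilon_\infty=0$ when $D\le2$, and Lemma 1 gives $p=g_1$.

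*Truncation.* Put $n=-j_0$, let $\Lambda$ be the truncated family, and take

$$\kappa=(h-\hat h)^-\le\sum_{v\notin\Lambda_n}|f_v|+\Big|\sum_{v\in\Lambda_n\setminus\Lambda}f_v\Big| .$$

The same lemmas, together with (11), bound the loss $\varepsilon^*$ by $C\{\gamma_D(n)+2^{-\alpha j_1}\}$. Lemma 4 gives the first assertion of (c).

If $D\ge1$, choose $S$ with $|S|=k<d$ and $m_S\ne0$. Every vehicle has zero marginal on $S$, and therefore so has $\hat h$. Hence $\|h-\hat h\|_1\ge\|m_S\|_1$.

*Lower bounds.* Let $D\ge1$. Write $a_v^n$ for the functions in (5) for the stopped run, with $a_v^n=0$ for $v\notin\Lambda_n$. As $n\to\infty$ they increase almost everywhere to the functions $a_v$ for the untruncated run. By (7), the quantity $V$ in Lemma 2 equals $\sum_v\iint f_v^+(a_v^n-\bar a)^2$, summed over all vehicles.

For $v=v(z)$ and $v'=v(z')$ with $z\sim z'$, (12) gives

$$c\,(a_v^n-a_{v'}^n)^2\le2\int f_v^+(a_v^n-\bar a)^2dx+2\int f_{v'}^+(a_{v'}^n-\bar a)^2dx .$$

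Each lattice point has at most $2D$ neighbours. Lemma 2 and (13) therefore yield

$$c\,\gamma_D(n)\int_0^1(a_{v(0)}^n)^2dt\le\sum_{z\sim z'}\int_0^1\big(a_{v(z)}^n-a_{v(z')}^n\big)^2dt\le C\varepsilon_n. \tag{14}$$

If $\varepsilon_\infty>0$, the lower bound in (b) is immediate. Suppose instead that $\varepsilon_\infty=0$, so that $p=g_1$. We claim that $\int a_{v(0)}dt>0$. Write $f=f_{v(0)}$. By (3), $\int fh>0$, so at least one of $\int f^-g_0$ and $\int f^+g_1$ is positive.

In the first case, the first jump uses $v(0)$ with positive probability. In the second, suppose $a_{v(0)}=0$ almost everywhere. Then (5) gives $A_x-A_x'\ge f^+(x)\,dt$. Where $g_1(x)>0$, a particle arriving at time $\tau>0$ is returned with probability $e_x(\tau,1)>0$. Hence $p<g_1$ almost everywhere on $\{f^+g_1>0\}$, a contradiction. This proves the claim.

By monotone convergence, (14) now gives $\varepsilon_n\ge c\gamma_D(n)$, completing (b). For $D\ge3$ this lower bound forces $\varepsilon_\infty>0$.

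*Mean number of jumps.* Only $D\in\{1,2\}$ remains. Letting $n\to\infty$ in (14) shows that $\int a_{v(z)}dt$ is the same for all $z$, and by the claim it is positive. Since $w_{v(z)}\ge c$ by (12), the mean number of jumps is at least $\sum_zw_{v(z)}\int a_{v(z)}dt=\infty$. $\square$

## 6 Examples

### 6.1 Example 1

Let $d=1$. Table 1 compares the coarse-scale terms when both densities have tails of the stated type, with arbitrary locations and scales. The bound of GCB concerns the expansion, whereas (8) and (9) concern the output.

**Table 1** Order of the coarse-scale bounds, with $n=-j_0$

| Tails | GCB | sWMC, by (8) | Anchored sWMC, by (9) |
|---|---|---|---|
| Cauchy ($s=2$) | $2^{-n/2}$ | $n2^{-n}$ | $2^{-n}$ |
| $t_3$ ($s=4$) | $2^{-3n/4}$ | $2^{-n}$ | $2^{-3n}$ |
| Normal | $2^{-n(1-1/s)}$, any $s$ | $2^{-n}$ | $\exp(-c4^n)$ |

### 6.2 Example 2

In the bivariate example of GCB, the initial mean is $(3,0)$ and the target mean is $(2,3/4)$. Thus $k=1$ and $D=1$. The total weight is infinite, and the truncated expansion stays a fixed $L_1$ distance from $h$. Theorem 2 shows that the truncated sampler is nevertheless consistent. The untruncated sampler is exact, with an infinite mean number of jumps.

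### 6.3 Example 3

Let $g_0=N(0,I_d)$ and let $g_1=N(\mu,\Sigma)$ be a different non-degenerate Normal density. If some coordinate differs in mean or variance, then $k=1$ and untruncated tensor-product sWMC is exact if and only if $d\le3$. If only correlations differ, then $k=2$ and it is exact if and only if $d\le4$. In particular, an arbitrarily small shift of a four-dimensional Normal density causes explosion with positive probability. The isotropic sampler is exact in all these cases, by Theorem 1(c).

## 7 Conclusions

With isotropic wavelets, truncated sWMC is consistent for every pair of densities in every dimension. With anchors and $\psi\in C^r$, its worst-case error on the class in Theorem 1(b) has exact order $2^{-rj_1}+2^{j_0(s-d)}$. With tensor-product wavelets and under condition (iii), untruncated sWMC is exact precisely when $d-k\le2$.

These results favour the isotropic system in higher dimensions. For fixed $d$ it also needs only $O(j_1-j_0+1)$ coefficients before each jump, compared with order $(j_1-j_0+1)^d$ for tensor products.

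Three questions are not settled here. We do not know whether the truncated tensor-product sampler converges when $d-k\ge3$. We do not know whether the rates in Theorem 2(c) are sharp, since the lower bounds in Theorem 2(b) concern the depth reached and not the output error. Finally, when $s\ge d+1$, the output of unanchored isotropic sWMC may converge faster than our bound for it.

## Appendix

### A.1 Proof of Lemma 5

For $u\in L_1(\mathbb R)$, subtract from $u$ its average over an interval of length $C2^{-j}$ containing the support of $\psi(2^j\cdot-i)$. Since $\int\psi=0$, this gives

$$\sum_i\Big|\int u(x)\psi(2^jx-i)\,dx\Big|\le C2^j\int_{|y|\le C2^{-j}}\|\Delta_yu\|_1\,dy. \tag{15}$$

Order the entries of a scale vector $j$ as $j_{(1)}\ge\dots\ge j_{(d)}$. Apply (15) in the coordinate of scale $j_{(1)}$, and integrate over the others using bounded overlap. By (iii), $W_j\le C2^{-\alpha j_{(1)}}$.

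Next let $S$ consist of $k-1$ coordinates with the largest scales. Since $m_S=0$,

$$c_v=\int h(x)\prod_{l\in S}\psi(2^{j_l}x_l-i_l)\Big\{\prod_{l\notin S}\psi(2^{j_l}x_l-i_l)-\prod_{l\notin S}\psi(-i_l)\Big\}dx .$$

Summing over $i$ as in (10) gives $W_j\le C\int|h|\min(1,2^{j_{(k)}}|x|)\le C2^{\alpha j_{(k)}}$.

Thus $W_j\le C2^{-\alpha b}$, where $b=\max(j_{(1)},-j_{(k)})\ge0$. For given $b$ and depth at most $n$, the $k$ largest entries of $j$ lie in $[-b,b]$ and the other $D$ lie in $[-n,b]$. Therefore

$$\sum_{v\in\Lambda_n}w_v\le C\sum_{b\ge0}2^{-\alpha b}(2b+1)^k(n+b+1)^D\le C(n+1)^D .$$

If $D=0$, depth greater than $n$ implies $b>n$. The weight outside $\Lambda_n$ is then at most $C\sum_{b>n}2^{-\alpha b}(2b+1)^d\le C\gamma_0(n)$.

Considering the coarsest coordinate of a vehicle gives $\int_{|x|\le L}|f_v|\le CL2^{-\delta(v)}w_v$ for $L\ge1$. With the polynomial bound just proved, this shows that $\sum_v|f_v|$ is locally integrable. By (2), $\sum_vf_v$ and $h$ have the same integral against every product $\prod_lu_l(x_l)$ of continuous compactly supported functions. They are therefore equal almost everywhere.

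Finally, the sum in (11) is the $L_1$ limit, as $J\to\infty$, of

$$(\Pi_J-\Pi_{-n})^{\otimes d}h-(\Pi_{j_1+1}-\Pi_{-n})^{\otimes d}h .$$

Change one factor at a time. Each of the $d$ resulting terms applies $\Pi_J-\Pi_{j_1+1}$ in one coordinate and uniformly bounded operators in the others. By (15) and (iii), its norm is at most $C\sum_{j>j_1}2^{-\alpha j}$. $\square$

### A.2 Proof of Lemma 6

*Logarithmic size.* Let $\rho(x)=\sum_l\log_2(1+|x_l|)$. Choose $a\ge1$ so that $\psi$ is supported in $[-a,a]$. Let $\rho_v$ be the maximum of $\rho$ on the box $\{x:|2^{j_l}x_l-i_l|\le a\text{ for all }l\}$. Then $\rho_v\ge\delta(v)$, so Lemma 5 gives

$$\sum_{\rho_v\le y}w_v\le Cy^D,\qquad y\ge1. \tag{16}$$

Let $X$ have the law $\nu_v$ with density $|f_v|/(2w_v)$. Its coordinates are independent. Up to a fixed sign, $\sigma=\operatorname{sign}f_v(X)$ is a product of $d$ mean-zero signs, one for each coordinate. Hence $\sigma$ is orthogonal to every integrable function of at most $d-1$ coordinates. Also

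$$\nu_v^\pm\le2\nu_v,\qquad\nu_v^+(\eta)-\nu_v^-(\eta)=2\,\mathbb E[\sigma\eta(X)].$$

Put $Z=\rho_v-\rho(X)\ge0$. Uniformly in $v$,

$$\mathbb P(Z>y)\le C2^{-y/d}. \tag{17}$$

To see this, consider a side of the box of length $\lambda$, and let $\beta$ be the maximum of $1+|x_l|$ on it. If $\beta\ge2\lambda$, then $1+|X_l|\ge\beta/2$. Otherwise, as $X_l$ has density at most $C/\lambda$, we have $\mathbb P(1+|X_l|\le2^{-y}\beta)\le C2^{-y}$. A union bound over the coordinates proves (17).

*The cutoff.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Set $\eta=F\circ\rho$, with the following choices.

- For $D=1$, take $F(y)=\chi(y/n)$, $\ [y_-,y_+]=[n/4,n/2]$ and $\ell=1$.
- For $D=2$, take $F(y)=\chi(\log y/\log n)$ with $F(0)=1$, $\ [y_-,y_+]=[n^{1/4},n^{1/2}]$ and $\ell=\log n$.

In both cases $F=1$ below $y_-$ and $F=0$ above $y_+$. For large $n$ we have $y_+\le n/2$ and $|F^{(m)}(y)|\le Cy^{-m}/\ell$ for $m=1,2,3$.

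*One vehicle.* If $\rho_v<y_-$, then $\mathcal E_v(\eta)=0$. Otherwise expand $F(\rho_v-Z)$ about $\rho_v$ to degree $D$. Since $Z$ is a sum of functions of single coordinates, the Taylor polynomial is a sum of functions of at most $D\le d-1$ coordinates. It is thus orthogonal to $\sigma$, and only the remainder contributes to $\mathbb E[\sigma\eta(X)]$.

On the event $Z\le\rho_v/2$, the remainder is at most $C\rho_v^{-D-1}/\ell$ in absolute value, and $|\eta(X)-F(\rho_v)|\le CZ/(\rho_v\ell)$. Both vanish on this event if $\rho_v>2y_+$. On the complementary event both are at most $C(1+Z^D)$. Using (17) and $\operatorname{Var}_{\nu_v^-}(\eta)\le2\,\mathbb E\{\eta(X)-F(\rho_v)\}^2$, we obtain

$$\mathcal E_v(\eta)\le C\Big(\frac1{\rho_v^2\ell^2}+\frac1{\rho_v^{D+1}\ell}\Big)\mathbb I[\rho_v\le2y_+]+C2^{-c\rho_v}. \tag{18}$$

*Summation.* Group the vehicles with $\rho_v\ge y_-$ into dyadic blocks $y\le\rho_v<2y$. By (16), the first term of (18), multiplied by $w_v$ and summed over a block, is at most $C(y^{D-2}\ell^{-2}+y^{-1}\ell^{-1})$. For $D=1$ boundedly many blocks contribute, each with $y\asymp n$, so the total is $O(1/n)$. For $D=2$ there are $O(\log n)$ contributing blocks, so the total is $O(1/\log n)$. The exponential terms total $O(2^{-cy_-})$.

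If $v\notin\Lambda_n$, then $\rho_v>n$, so $\eta(X)>0$ forces $Z>\rho_v/2$. By (16) and (17), $\sum_{v\notin\Lambda_n}\int\eta|f_v|\le C2^{-cn}$. Lastly $2^{\rho(x)}\le(1+|x|)^d$, so (iii) and Markov's inequality give $\int(1-\eta)g_0\le C2^{-\alpha y_-/d}$. All these terms are $O(\gamma_D(n))$. $\square$

### A.3 Proof of Lemma 7

Choose $S$ with $|S|=k$ and $m_S\ne0$. By (2), some tensor-product wavelet $\theta$ in the coordinates $x_S$ has $\mu:=\int m_S\theta\ne0$. There is also an integer $i$ with $\psi(-i)\ne0$. Otherwise every univariate wavelet would vanish at the origin, contradicting (2).

Index the entries of $z\in\mathbb N^D$ by $l\notin S$, and define

$$\theta_{v(z)}(x)=\theta(x_S)\prod_{l\notin S}\psi(2^{-n_0-z_l}x_l-i).$$

By dominated convergence, $c_{v(z)}\to\mu\psi(-i)^D$ as $n_0\to\infty$, uniformly in $z$. Fix $n_0\ge0$ such that $c_{v(z)}/\{\mu\psi(-i)^D\}\ge1/2$ for all $z$. Choose $c_0>0$ such that $\psi(y-i)/\psi(-i)\ge1/2$ for $|y|\le c_0$. Writing $|z|=\sum_lz_l$, we find from (3) that

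$$f_{v(z)}^+(x)\ge c\,2^{-|z|}\{\mu\theta(x_S)\}^+\quad\text{on }R_z=\{x:|x_l|\le c_02^{n_0+z_l}\text{ for all }l\notin S\}.$$

If $z'$ is obtained by increasing one entry of $z$ by 1, then $R_z\subset R_{z'}$. Integrating over $R_z$ proves (12). The bound on depth is clear from the construction.

Inequality (13) is the classical resistance bound for the lattice. We include the urn proof of Levin and Peres (2010). Start a path at $Y_0=0$, and from $z$ increase entry $l$ by 1 with probability $(z_l+1)/(|z|+D)$. By induction, $Y_m$ is uniform on the layer $\{|z|=m\}$, which has $N_m\ge c(m+1)^{D-1}$ points.

Let $E_m$ be the sum of $\{u(z)-u(z')\}^2$ over the edges between layers $m$ and $m+1$. Each such edge is used with probability at most $1/N_m$, and $u(Y_{Dn+1})=0$. Two applications of the Cauchy–Schwarz inequality give

$$|u(0)|\le\sum_{m=0}^{Dn}\mathbb E|u(Y_m)-u(Y_{m+1})|\le\sum_{m=0}^{Dn}\Big(\frac{E_m}{N_m}\Big)^{1/2}\le\Big(\sum_{m=0}^{Dn}\frac1{N_m}\Big)^{1/2}\Big(\sum_mE_m\Big)^{1/2}.$$

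Since $\sum_{m\le Dn}1/N_m\le C/\gamma_D(n)$, (13) follows. $\square$
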